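# ANCHORED BAGGING TO FIND GLOBALLY WORST-CASE INPUTS OF SMOOTH SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many simulation runs are needed to find, within expected error $\epsilon$, the globally worst input distribution in a $\varphi$-divergence ball around $n$ data points. The simulator is a black box with outputs in $[0,1]$ that can be run at any distribution on the data. Its mean may be nonconvex, but its influence function is $L$-Lipschitz in total variation. For a fixed divergence and radius, small $\epsilon$ and sufficiently large $n$, we prove a dichotomy. If $\varphi$ grows superlinearly, the minimax effort is $\Theta(Ln/\epsilon^3)$, the same as when the mean is known to be convex. Otherwise it is $n^{\Theta(L/\epsilon)}$. For $\chi^2$ and Kullback–Leibler balls of radius at most one, we also give finite-$n$ bounds, with an additive term that is independent of $n$ and necessarily exponential in $1/\epsilon$. Our procedure optimizes on a subsample and lifts the solution to the full data through an anchored infinitesimal jackknife.

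## 1 INTRODUCTION

The conclusions of a simulation study depend on input distributions that are never known exactly. Measuring the effect of this imperfect knowledge is the problem of input uncertainty; see Song et al. (2014) for an overview.

There are two main nonparametric approaches. The first linearizes the performance measure and reports the variance of its influence function, following the delta method of Cheng and Holland (1997). Lam and Qian (2019) showed that a small resample of the data can serve as a random perturbation for this purpose. The resulting estimator is an infinitesimal jackknife (IJ) for bagging (Efron 2014). It uses one run per resample and is consistent with $\omega(\sqrt n)$ runs for $n$ data, and nested subsampling removes the dependence on $n$ (Lam and Qian 2022). The second approach reports the worst case over a divergence ball (Hu et al. 2012; Glasserman and Xu 2014). For a vanishing radius this reduces to the first approach (Lam 2016). For a fixed radius, as is appropriate when the future input may differ from the observed one, it is a nonlinear program in $n$ probability weights. Its solution is the input scenario that hurts the system most.

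The difficulty is that this program is nonconvex and visible only through noisy runs. Ghosh and Lam (2019) apply a stochastic Frank–Wolfe method with likelihood ratio gradients. Lam and Zhang (2021) treat black-box simulators with Dirichlet perturbations. These methods are local, and a local optimum can understate the risk. General theory gives little hope for more, since global optimization of smooth functions typically has a cost exponential in the dimension (Nemirovski and Yudin 1983).

In this paper we determine the effort needed for the global problem, for a single input model with bounded outputs and an $L$-Lipschitz influence function. Fix the divergence, the radius and a small error $\epsilon$, and let $n$ be large. For superlinear divergences, such as $\chi^2$ and Kullback–Leibler (KL), order $Ln/\epsilon^3$ runs suffice. This many are necessary even for convex performance measures, so nonconvexity does not change the order of the cost per data point. For all other divergences, such as Hellinger and total variation, the effort is $n^{\Theta(L/\epsilon)}$. The main tool is a resample that draws some points from the current iterate and the rest from an *anchor*, which is a solution found on a subsample. Descent along the resulting IJ does nearly as well as the anchor, whatever local minima the problem has.

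The closest earlier results concern dense constraint satisfaction problems. There, a random subsample nearly preserves the optimal value (Alon et al. 2003; Bernasconi et al. 2026), and solutions can be extended from it (Goldreich et al. 1998; Mathieu and Schudy 2008). In particular, Yaroslavtsev (2014) obtains running time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$ for Boolean problems. We borrow this two-stage plan. His extension step assigns unconstrained variables greedily and reads the coefficients of a polynomial of fixed degree. Ours handles a noisy, nonpolynomial objective and a constraint that couples all the weights. For worst-case *linear* expectations, Li (2026) shows that superlinear growth of $\varphi$ decides whether the sample complexity is free of the baseline distribution. We find that the same condition separates linear effort from effort $n^{\Theta(L/\epsilon)}$ in the nonconvex problem. Other borrowed tools are credited where they are used.

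## 2 SETTING AND OUTLINE OF THE APPROACH

Consider distinct data $X_1,\ldots,X_n$, which we identify with their indices. An input model is a probability vector $P=(P_1,\ldots,P_n)$. The empirical distribution is $\widehat F=(1/n,\ldots,1/n)$, and $\delta_i$ is the point mass at $i$. We write $\|v\|=\frac12\sum_i|v_i|$, so that $\|P-Q\|$ is the total variation distance, and $|v|_2$ for the Euclidean norm. The performance measure $\psi$ has influence function
$$IF_i(P)=\frac{d}{dt}\psi((1-t)P+t\delta_i)\Big|_{t=0+}.$$

**Assumption 1** (Black-box simulator) A run can be made at any probability vector $P$. It uses fresh randomness and returns $Y\in[0,1]$ with mean $\psi(P)$.

**Assumption 2** (Smoothness) $\psi$ is continuously differentiable on the simplex. For a known $L\ge1$, all $P,Q$, and all $v$ with $\sum_iv_i=0$,
$$|\langle IF(P)-IF(Q),v\rangle|\le L\|P-Q\|\,\|v\|.$$

Assumption 2 holds if $|D^2\psi(P)[v,v']|\le L\|v\|\|v'\|$ for zero-sum $v,v'$. All derivative bounds below are meant in this sense. For example, a finite-horizon measure $\psi(P)=E_P[h(X(1),\ldots,X(T))]$, with i.i.d. inputs and $0\le h\le1$, satisfies it with $L=2T^2$ for every $n$.

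Integrating along a segment gives
$$|\psi(Q)-\psi(P)-\langle IF(P),Q-P\rangle|\le\tfrac L2\|Q-P\|^2.\tag{1}$$
Taking $Q=(1-t)P+t\delta_i$ with $t=L^{-1/2}$ shows that $|IF_i(P)|\le\frac32\sqrt L$. Hence
$$|\psi(P)-\psi(Q)|\le M\|P-Q\|,\qquad M=3\sqrt L.\tag{2}$$

Let $\varphi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near 1, with $\varphi(1)=0$. Given $\eta>0$, our problem is
$$Z^*=\min_{P\in\mathcal U}\psi(P),\qquad \mathcal U=\Big\{P:\frac1n\sum_{i=1}^n\varphi(nP_i)\le\eta\Big\}.\tag{3}$$
Maximization is covered by replacing $\psi$ with $1-\psi$. We call $\varphi$ *superlinear* if $\varphi(t)/t\to\infty$ as $t\to\infty$. Examples are $\chi^2$, with $\varphi(t)=(t-1)^2$; KL, with $\varphi(t)=t\log t-t+1$; and an upper bound on the likelihood ratio.

A procedure may choose its runs adaptively and at random, inside or outside $\mathcal U$. It is *$\epsilon$-optimal* if it outputs $\widehat P\in\mathcal U$ with $E[\psi(\widehat P)]\le Z^*+\epsilon$ for every simulator satisfying Assumptions 1 and 2. Let $N^*$ be the smallest number of runs of an $\epsilon$-optimal procedure. We take $\epsilon\le1/2$ throughout, and count only simulation runs.

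Our approach has three steps. Bagging replaces $\psi$ by a polynomial of degree about $L/\epsilon$. This polynomial is minimized on a subsample whose size does not depend on $n$. The minimizer is concentrated on few points and is generally far from feasible for (3), so the last step uses it as an anchor to guide a descent inside $\mathcal U$.

## 3 PERTURBATION BY ANCHORED RESAMPLING

This section presents the perturbation, the procedure and the guarantees. The longer proofs are in Section 4.

### 3.1 Bagging and an Anchored Infinitesimal Jackknife

For a resample size $s$, let $H(z_1,\ldots,z_s)=\psi(\frac1s\sum_l\delta_{z_l})$. The bagged measure is $\psi_s(P)=E[H(Z_1,\ldots,Z_s)]$, with $Z_l$ i.i.d. from $P$. It is the Bernstein polynomial of $\psi$.

**Lemma 1** $|\psi_s(P)-\psi(P)|\le L/(2s)$ for all $P$.

*Proof.* Let $G_k=\frac1s(\sum_{l\le k}\delta_{Z_l}+(s-k)P)$. Each increment $G_k-G_{k-1}$ has conditional mean zero and norm at most $1/s$. By (1), $|E\psi(G_k)-E\psi(G_{k-1})|\le L/(2s^2)$. Sum over $k$. ∎

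For $z\in\{1,\ldots,n\}^{s-1}$, put $\Delta_i(z)=s(H(i,z)-H(1,z))$. By (2), $|\Delta_i(z)|\le M$. Given an anchor distribution $A$, define
$$g(P,A)=\int\Delta\,d\nu_{P,A},\qquad \nu_{P,A}=\frac1s\sum_{k=1}^sP^{\otimes(k-1)}\otimes A^{\otimes(s-k)}.\tag{4}$$
This is a gradient averaged along a path from $A$ to $P$, in the spirit of Aumann and Shapley (1974).

One run suffices to estimate it. Draw $k\in\{1,\ldots,s\}$ with probability $\pi_k\propto k^{-1/2}$. Form a resample from $k$ draws from $P$ and $s-k$ draws from $A$, and run the simulator at its empirical distribution to get $Y$. With $N_i$ the count of $i$ among the first $k$ draws, set
$$\hat g_i=\frac{Y}{k\pi_k}\Big(\frac{N_i}{P_i}-k\Big).\tag{5}$$
For $P=\widehat F$ and $k=s$, the factor in parentheses is the score $nN_i-s$ of Lam and Qian (2019).

**Lemma 2** For all $P$ and $A$, $\langle g(P,A),P-A\rangle=\psi_s(P)-\psi_s(A)$. If all $P_i>0$, then $E[\hat g]-g(P,A)$ is a constant vector, $\hat g_i\ge-2s$, and $E[\hat g_i^2]\le4s/P_i$.

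*Proof.* Let $a_k=\int H\,d(P^{\otimes k}\otimes A^{\otimes(s-k)})$. Since $H$ is symmetric, the $k$-th term of (4) contributes $a_k-a_{k-1}$ to the inner product, and the sum telescopes.

Symmetry also gives $E[YN_i\mid k]=kP_i\int H(i,\cdot)\,d(P^{\otimes(k-1)}\otimes A^{\otimes(s-k)})$, which yields the mean. The lower bound follows from $\sum_{k\le s}k^{-1/2}\le2\sqrt s$. Finally, $N_i$ is binomial given $k$, so
$$E[\hat g_i^2]\le\sum_k\frac1{k^2\pi_k}\cdot\frac k{P_i}=\frac{(\sum_kk^{-1/2})^2}{P_i}\le\frac{4s}{P_i}.\qquad∎$$

### 3.2 Optimization Procedure

Suppose that $\varphi$ is superlinear. Set $\gamma=\epsilon/12$ and $s=\lceil L/\gamma\rceil$, so that the bagging bias is at most $\gamma/2$. We cap the likelihood ratio at a level $K\ge3$ such that
$$(t-K)_+\le\frac{\gamma}{M\eta}\varphi(t)\quad\text{for all }t\ge0.\tag{6}$$
Superlinearity guarantees that such a $K$ exists. Table 1 lists valid choices, together with two further constants $\Lambda$ and $\zeta$.

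Table 1: Constants used in Algorithm 1.

| divergence | $K$ | $\Lambda$ | $\zeta$ |
|---|---|---|---|
| any superlinear | as in (6) | $K^s$ | $2$ |
| $\chi^2$ | $3+M\eta/\gamma$ | $2e^{\eta s}/\gamma$ | $\eta$ |
| KL | $\exp(2+M\eta/\gamma)$ | $e^{6\eta s}(2/\gamma)^{\log K}$ | $\eta$ |

The subsample size and the budgets of the two stages are
$$m=\Big\lceil\frac{100K^2M^2s\log(3K)}{\gamma^2}\Big\rceil,\quad B_0=\Big\lceil\frac{\Lambda^2m\log(6M/\gamma)}{\gamma^2}\Big\rceil,\quad B=\Big\lceil\frac{8s\zeta n}{\gamma^2}\Big\rceil.\tag{7}$$
Only $B$ depends on $n$.

Let $\mathcal W_m$ be the set of $w\in[0,K]^m$ with $\frac1m\sum_jw_j=1$ and $\frac1m\sum_j\varphi(w_j)\le\eta$. For a list of indices $S=(i_1,\ldots,i_m)$, let
$$A_w=\frac1m\sum_jw_j\delta_{i_j},\qquad\mathcal U_K(S)=\{A_w:w\in\mathcal W_m\}.$$
The list $(1,\ldots,n)$ gives the capped ball $\mathcal U_K\subseteq\mathcal U$.

Fix a $(\gamma/M)$-net $\mathcal N\subseteq\mathcal W_m$ for the norm $\frac1m\sum_j|w_j|$. The usual volume bound allows $|\mathcal N|\le(3M/\gamma)^m$. Lastly, let
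$$V(Q,P)=\sum_i\frac{(\sqrt{Q_i}-\sqrt{P_i})^2}{\sqrt{P_i}}.$$
This is the Bregman divergence of $-2\sum_i\sqrt{P_i}$, a standard choice in bandit problems (Audibert et al. 2014).

---

**Algorithm 1** Anchored Bagging

*Stage 1 (find an anchor).*

1. Draw $S=(i_1,\ldots,i_m)$ i.i.d. from $\widehat F$.
2. For $b=1,\ldots,B_0$, draw $j_1^b,\ldots,j_s^b$ i.i.d. uniformly from $\{1,\ldots,m\}$. Run once at the empirical distribution of these entries of $S$ to get $Y^b$.
3. Set $A=A_w$, where $w\in\mathcal N$ minimizes $\tilde\psi(w)=\frac1{B_0}\sum_bY^b\min\{\prod_lw_{j_l^b},\Lambda\}$.

*Stage 2 (lift the anchor).*

4. Set $P^1=\widehat F$ and $\lambda=\gamma/(8s\sqrt n)$.
5. For $b=1,\ldots,B$, compute $\hat g^b$ by (5) at $(P^b,A)$, and set $P^{b+1}=\arg\min_{Q\in\mathcal U_K}\{\lambda\langle\hat g^b,Q\rangle+V(Q,P^b)\}$.
6. Output $\widehat P$ drawn uniformly from $P^1,\ldots,P^B$.

---

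The next lemma explains why Stage 2 is not trapped by local minima.

**Lemma 3** There is a function $D(S)\ge0$ with $E[D(S)]\le\gamma$ and the following property. For every $A\in\mathcal U_K(S)$ there is $Q\in\mathcal U_K$ such that
$$\psi_s(P)-\psi_s(A)\le\langle g(P,A),P-Q\rangle+D(S)\quad\text{for all }P\in\mathcal U_K.\tag{8}$$
The same holds with $\mathcal U_K$ and $\mathcal U_K(S)$ interchanged.

Inequality (8) plays the role that the gradient inequality plays in convex optimization. The essential point is that one feasible $Q$ works for all $P$.

### 3.3 Minimax Simulation Effort

We begin with the guarantee for Stage 2, which does not depend on how the anchor is found.

**Theorem 1** (Lifting a subsample solution) Under Assumptions 1 and 2, let $\varphi$ be superlinear and draw $S$ as in Algorithm 1.

(a) $E|\min_{\mathcal U_K(S)}\psi-Z^*|\le3\gamma$.

(b) If $A\in\mathcal U_K(S)$ is chosen by any rule, possibly using earlier runs, then Stage 2 outputs $\widehat P\in\mathcal U$ with $E[\psi(\widehat P)]\le E[\psi(A)]+4\gamma$.

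Thus any method for the $m$-dimensional problem, including a heuristic one, transfers to the full problem at a cost of $B$ runs. Our main result shows that this cost is optimal.

**Theorem 2** (Overall simulation effort) Under Assumptions 1 and 2, there are an absolute constant $C$ and a constant $c>0$ depending only on $\varphi,\eta$ such that the following holds for $\epsilon\le c$ and $n\ge n_0(\varphi,\eta,L,\epsilon)$.

(a) If $\varphi$ is superlinear, then
$$c\,\frac{Ln}{\epsilon^3}\le N^*\le C\,\frac{Ln}{\epsilon^3}.$$
Algorithm 1 attains the upper bound. The lower bound holds even if $\psi$ is known to be convex.

(b) If $\varphi$ is not superlinear, then $n^{cL/\epsilon}\le N^*\le n^{CL/\epsilon}$.

Case (b) includes total variation, Hellinger and reverse KL balls of fixed radius. Reversing the two arguments of the KL divergence therefore moves the problem from one case to the other.

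The threshold $n_0$ absorbs the cost of Stage 1. For the two most common balls we can describe this cost, as well as the dependence on the radius. In the next three theorems, $c$ and $C$ are absolute positive constants.

**Theorem 3** (Finite data size) Under Assumptions 1 and 2, consider the $\chi^2$ ball with $\eta\le1$. For all $n$,
$$N^*\le C\frac{L\eta n}{\epsilon^3}+\Big(\frac L\epsilon\Big)^Ce^{CL\eta/\epsilon}.$$
If $\epsilon\le c\min(1,L\eta)$ and $n\ge CL/\epsilon$, then
$$N^*\ge c\frac{L\eta n}{\epsilon^3}+\frac c{\epsilon^2}e^{cL\eta/\epsilon}.$$
Both bounds hold for the KL ball with $\eta\le1$, if the exponent $CL\eta/\epsilon$ in the upper bound is multiplied by $\log(1/\epsilon)$.

By (1) and Pinsker's inequality, linearizing $\psi$ on either ball incurs an error of at most $L\eta/4$. So $L\eta/\epsilon$ measures how far the requested accuracy goes beyond the guarantee of the delta method. An exponential cost in this ratio is unavoidable, but it is paid once rather than once per data point. This saving requires adaptivity.

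**Theorem 4** (Nonadaptive designs) Consider the $\chi^2$ ball under the conditions of the lower bound in Theorem 3. Among $\epsilon$-optimal procedures that choose all runs before seeing any output, the smallest number of runs lies between $c\,n\,\epsilon^{-2}e^{cL\eta/\epsilon}$ and $n(L/\epsilon)^Ce^{CL\eta/\epsilon}$.

For a fixed finite horizon, the exponential dependence on $1/\epsilon$ disappears.

**Theorem 5** (Finite horizon) Under Assumption 1, let $\psi(P)=E_P[h(X(1),\ldots,X(T))]$ with $T$ known and $0\le h\le1$ unknown. For the $\chi^2$ ball with $\eta\le1$, expected error $\epsilon$ can be attained with $C_T(\eta n/\epsilon^2+\epsilon^{-9})$ runs, where $C_T$ depends only on $T$. If $\epsilon\le c\sqrt\eta$ and $n\ge C$, then $c\eta n/\epsilon^2$ runs are necessary.

## 4 PROOFS

### 4.1 Capping and Subsampling

**Lemma 4** If $K>1$ and $(t-K)_+\le\delta\varphi(t)/\eta$ for all $t\ge0$, then every $P\in\mathcal U$ is within distance $\delta$ of some $P'\in\mathcal U_K$.

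*Proof.* Let $w=nP$ and $w_i'=\min\{\max\{w_i,a\},K\}$. The average of $w'$ is at most 1 at $a=0$ and at least 1 at $a=1$. Choose $a\in[0,1]$ to make it 1, and put $P'=w'/n$. Each $w_i'$ lies between $w_i$ and 1, so $\varphi(w_i')\le\varphi(w_i)$. Also $\|P-P'\|=\frac1n\sum_i(w_i-K)_+\le\delta$. ∎

With (2) and (6), this gives
$$Z^*\le\min_{\mathcal U_K}\psi\le Z^*+\gamma.\tag{9}$$

*Proof of Lemma 3.* Let $\widehat F_S$ be the empirical distribution of $S$. Let $\mathcal G_S$ be the set of vectors $\int\Delta\,d\nu$, where $\nu$ ranges over probability measures with
$$\nu\le\big(K(\widehat F+\widehat F_S)\big)^{\otimes(s-1)}.$$
This is a compact convex subset of $[-M,M]^n$. It contains $g(P,A)$ whenever $P,A\in\mathcal U_K\cup\mathcal U_K(S)$. Define
$$\rho(g)=\min_{Q\in\mathcal U_K}\langle g,Q\rangle,\quad\rho_S(g)=\min_{Q\in\mathcal U_K(S)}\langle g,Q\rangle,\quad D(S)=\max_{g\in\mathcal G_S}|\rho(g)-\rho_S(g)|.$$

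*Step 1: existence of $Q$.* For $A\in\mathcal U_K(S)$, the minimax theorem gives
$$\min_{Q\in\mathcal U_K}\max_{g\in\mathcal G_S}\langle g,Q-A\rangle=\max_{g\in\mathcal G_S}\{\rho(g)-\langle g,A\rangle\}\le D(S).$$
Take a minimizing $Q$. Writing $P-A=(P-Q)+(Q-A)$ in Lemma 2 yields (8). The argument is unchanged if the two sets are interchanged. It remains to bound $E[D(S)]$.

*Step 2: duality.* The weights $w\equiv1$ satisfy Slater's condition. Hence
$$\rho_S(g)=\sup_{a\in\mathbb R,\ \mu\ge0}\{a-\mu\eta+\langle f_{a,\mu}(g),\widehat F_S\rangle\},$$
where $f_{a,\mu}$ acts coordinatewise and
$$f_{a,\mu}(x)=\inf\{w(x-a)+\mu\varphi(w):0\le w\le K,\ \varphi(w)<\infty\}.$$
The same formula with $\widehat F$ gives $\rho(g)$. Each $f_{a,\mu}$ is concave with slopes in $[0,K]$. On $[-M,M]$ it is therefore a constant plus an integral of the functions $\min(x-t,0)$, $|t|\le M$, against a nonnegative measure of mass at most $K$. Consequently
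$$D(S)\le K\sup_{g\in\mathcal G_S,\ |t|\le M}|\langle\min(g-t,0),\widehat F-\widehat F_S\rangle|.$$

*Step 3: symmetrization.* The class $\mathcal G_S$ depends on the sample, so we enlarge it before symmetrizing, as is done for data-dependent hypothesis classes (Foster et al. 2019). Let $S'$ be an independent copy of $S$. Define $\mathcal G\supseteq\mathcal G_S$ in the same way as $\mathcal G_S$, using $\widehat F+\widehat F_S+\widehat F_{S'}$.

Jensen's inequality lets us replace $\widehat F$ by $\widehat F_{S'}$ in the last inner product. We then replace $\mathcal G_S$ by $\mathcal G$, which is invariant under swaps $i_j\leftrightarrow i_j'$. With independent uniform signs $\xi_j$, we obtain
$$E[D(S)]\le2K\,E\sup_{g\in\mathcal G,\,|t|\le M}\Big|\frac1m\sum_j\xi_j\min(g_{i_j}-t,0)\Big|\le4K\,E\sup_{g\in\mathcal G,\,|t|\le M}\Big|\frac1m\sum_j\xi_j(g_{i_j}-t)\Big|.$$
The second inequality is the contraction principle, applied given $S,S'$. It states that $E\sup_{a\in\mathcal A}|\sum_j\xi_jf(a_j)|\le2E\sup_{a\in\mathcal A}|\sum_j\xi_ja_j|$ for bounded $\mathcal A\subset\mathbb R^m$ and 1-Lipschitz $f$ with $f(0)=0$ (Ledoux and Talagrand 1991, Theorem 4.12).

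*Step 4: change of measure.* The term in $t$ contributes at most $M/\sqrt m$ to the last expectation. For the term in $g$, let
$$\Xi(z)=\frac1m\sum_j\xi_j\Delta_{i_j}(z),\qquad R=\Big(\frac{\widehat F+\widehat F_S+\widehat F_{S'}}3\Big)^{\otimes(s-1)}.$$
Every admissible $\nu$ satisfies $\nu\le(3K)^{s-1}R$. For $u>0$, Jensen's inequality and Hoeffding's lemma give
$$E_\xi\exp\Big(u\sup_\nu\Big|\int\Xi\,d\nu\Big|\Big)\le(3K)^{s-1}\int E_\xi e^{u|\Xi|}\,dR\le(3K)^se^{u^2M^2/(2m)}.$$
Taking logarithms and optimizing $u$ bounds the expected supremum by $M\sqrt{2s\log(3K)/m}$. Altogether, $E[D(S)]\le10KM\sqrt{s\log(3K)/m}\le\gamma$. ∎

### 4.2 Upper Bounds

*Proof of Theorem 1.* Taking $P=Q$ in both versions of (8) shows that the minima of $\psi_s$ over $\mathcal U_K$ and $\mathcal U_K(S)$ differ by at most $D(S)$. Part (a) follows from Lemma 1 and (9).

For (b), condition on $S$ and $A$, and fix $Q$ from Lemma 3. All iterates have positive coordinates. Indeed, if a minimizer in line 5 had a zero coordinate, a step of size $t$ toward $\widehat F$ would gain order $\sqrt t$ and lose only $O(t)$. The optimality condition in line 5 therefore gives
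$$\lambda\langle\hat g^b,P^b-Q\rangle\le V(Q,P^b)-V(Q,P^{b+1})+\big[\lambda\langle\hat g^b,P^b-P^{b+1}\rangle-V(P^{b+1},P^b)\big].$$

Fix a coordinate and write $a=\sqrt{P_i^b}$, $y=a-\sqrt{P_i^{b+1}}$ and $z=\lambda\hat g_i^b$. Lemma 2 gives $az\ge-1/2$. This coordinate contributes
$$2azy-\Big(z+\frac1a\Big)y^2\le\frac{a^3z^2}{1+az}\le2a^3z^2$$
to the bracket. By Lemma 2, the conditional mean of the bracket is then at most $8\lambda^2s\sum_i\sqrt{P_i^b}\le8\lambda^2s\sqrt n$.

Next,
$$V(Q,\widehat F)=\sqrt n\cdot\frac1n\sum_i(\sqrt{nQ_i}-1)^2\le\sqrt n\,\zeta.$$
For $\zeta=2$ this is immediate. For the $\chi^2$ and KL balls it follows from
$$(\sqrt t-1)^2\le t\log t-t+1\le(t-1)^2.\tag{10}$$
Constant vectors are orthogonal to $P^b-Q$. Summing over $b$ thus yields
$$\frac1B\sum_bE\langle g(P^b,A),P^b-Q\rangle\le\frac{\sqrt n\,\zeta}{\lambda B}+8\lambda s\sqrt n\le2\gamma.$$
Now apply (8), remove the conditioning, and use Lemma 1 at $\widehat P$ and at $A$. ∎

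*Analysis of Stage 1.* Fix $S$ and $w\in\mathcal W_m$, and let $W=\prod_lw_{j_l}$. Then $E[YW]=\psi_s(A_w)$. In each row of Table 1 we have $E[W\mathbf 1\{W>\Lambda\}]\le\gamma/2$:

- In the first row, $W\le\Lambda$.
- For $\chi^2$, $E[W^2]\le(1+\eta)^s$.
- For KL, put $\alpha=1/\log K$. Comparing second derivatives gives $t^{1+\alpha}-1-(1+\alpha)(t-1)\le6\alpha\varphi(t)$ on $[0,K]$. Hence $\Lambda^{-\alpha}E[W^{1+\alpha}]\le\Lambda^{-\alpha}e^{6\alpha\eta s}=\gamma/2$.

With Lemma 1, the bias of $\tilde\psi(w)$ for $\psi(A_w)$ is at most $\gamma$. The maximal inequality for averages of bounded variables gives
$$E\max_{w\in\mathcal N}|\tilde\psi(w)-\psi(A_w)|\le\gamma+\Lambda\sqrt{\frac{\log(2|\mathcal N|)}{2B_0}}\le2\gamma.$$
By (2), restricting to the net costs at most $\gamma$. Therefore
$$E[\psi(A)\mid S]\le\min_{\mathcal U_K(S)}\psi+5\gamma.\tag{11}$$

*Upper bounds in Theorems 2–4.* Theorem 1 and (11) give $E[\psi(\widehat P)]\le Z^*+12\gamma=Z^*+\epsilon$. The effort is $B_0+B$, where $B\le1+16L\zeta n/\gamma^3$ and $B_0$ is free of $n$. This proves the upper bound in Theorem 2(a). Substituting Table 1 into (7) proves the upper bounds in Theorem 3.

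For Theorem 4, use only Stage 1, with $m=n$ and $S=(1,\ldots,n)$. This design is nonadaptive, and its output is $\epsilon$-optimal by (9) and (11).

For Theorem 2(b) we search a grid, as in de Klerk et al. (2006). Estimate each of the $n^s$ values of $H$ from $\lceil s\log(2n)/\gamma^2\rceil$ runs. The expected maximum error is at most $\gamma$, and the same then holds for the induced estimate of $\psi_s$ over the whole simplex. Minimizing this estimate over $\mathcal U$ has expected error at most $3\gamma$. ∎

### 4.3 Lower Bounds Linear in the Data Size

In all hard instances a run is Bernoulli with mean in $[1/4,3/4]$. The KL divergence between two such runs is at most six times the squared difference of their means. We use a hypercube argument, as in Shamir (2013), and the information bound of Russo and Zou (2016).

Choose $r\in(0,1]$ with $\varphi(1\pm r)\le\eta$, so that $\mathcal U$ contains every $P$ with $\max_i|nP_i-1|\le r$. For the $\chi^2$ and KL balls with $\eta\le1$, take $r=\sqrt\eta$.

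Arrange the data in $d=\lfloor n/2\rfloor$ pairs $(j,+),(j,-)$. Let $\theta$ be uniform on $\{\pm1\}^d$. Let $P^\theta\in\mathcal U$ give weight $(1\pm r\theta_j)/n$ to $(j,\pm)$, and weight $1/n$ to any unpaired point. For a scale $\beta>0$, define
$$x_j(P)=\beta\tanh(P_{j,+}/\beta)-\beta\tanh(P_{j,-}/\beta).$$
For $\beta=\infty$ this means $P_{j,+}-P_{j,-}$. We write $I$ for mutual information.

**Lemma 5** Let $\varphi$ be superlinear. There is $c_0>0$, depending only on $\varphi,\eta$, with the following property. If $n\ge1/c_0$ and $\widehat P\in\mathcal U$ satisfies $I(\theta;\widehat P)\le c_0n$, then
$$E|\langle\theta,x(\widehat P)\rangle|\le r/4.$$
For the $\chi^2$ and KL balls with $\eta\le1$, the constant $c_0$ is absolute.

*Proof.* Apply Lemma 4 with $\delta=r/16$ and a suitable cap $K_0$ to turn $\widehat P$ into $P'$. This changes $\langle\theta,x\rangle$ by at most $r/8$. Moreover,
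$$|x(P')|_2^2\le\frac2{n^2}\sum_i(nP_i'-1)^2\le\frac{C_0r^2}n,$$
where in general $C_0=2K_0/r^2$. For KL we may take $K_0=e^{18}$ and $C_0=4K_0$, because $(t-1)^2\le2K_0\varphi(t)$ on $[0,K_0]$. By (10) the $\chi^2$ ball lies in the KL ball, so the same constants serve for it.

The Donsker–Varadhan inequality and Hoeffding's lemma give, for $u>0$,
$$u\,E|\langle\theta,x(P')\rangle|\le I(\theta;\widehat P)+\log2+\frac{u^2C_0r^2}{2n}.$$
Take $c_0=1/(256C_0)$ and optimize $u$. The expectation is then at most $r/8$. ∎

Consider a family $\psi_\theta$, and let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped. Suppose that $\sum_j(\psi_\theta(P)-\psi_{\theta^{(j)}}(P))^2\le\kappa$ for all $\theta$ and $P$. Let $\mathcal T$ be the record of an $N$-run procedure, including its randomization, and let $\mathbb P_\theta$ be its law. Independence of the $\theta_j$, convexity of KL, and the chain rule give
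$$I(\theta;\widehat P)\le\sum_jI(\theta_j;\mathcal T\mid\theta_{-j})\le\frac12\sum_jE\,KL(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\le3N\kappa.\tag{12}$$

*Lower bound in Theorem 2(a).* Let $a=4\epsilon/r\le1/4$ and $\beta=2a/L$, and put
$$\psi_\theta(P)=\frac12-a\beta\sum_j\tanh(P_{j,\theta_j}/\beta).$$
This function is convex. Since $\sum_i|v_iv_i'|\le2\|v\|\|v'\|$ for zero-sum vectors, its second derivative is at most $2a/\beta=L$. Flipping $\theta_j$ changes it by $a|x_j|$. As $|x_j|\le\beta$ and $\sum_j|x_j|\le1$, we may take $\kappa=a^2\beta$.

For every $P$,
$$\psi_\theta(P)\ge\frac12-\frac a2\big(1+|\langle\theta,x(P)\rangle|\big).$$
On the other hand, $\psi_\theta(P^\theta)\to\frac12-\frac a2(1+r)$ as $n\to\infty$. If $3N\kappa\le c_0n$, then (12) and Lemma 5 show that the error averaged over $\theta$ is at least $3ar/8-o(1)$. This exceeds $\epsilon$ for large $n$. Hence $N^*\ge c_0Ln/(6a^3)$. ∎

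*First term of the lower bound in Theorem 3.* To obtain the right power of $\eta$, we damp the signal at the most informative runs. Let $a=5\epsilon$ and $\beta=50a/(Lr)$. The hypotheses ensure that $a\le1/4$, $\beta\le r$, $n\beta\ge8$ and $n\ge1/c_0$. Put
$$\psi_\theta=\frac12-a\tanh(U_1)e^{-U_2},\qquad U_1=\frac{\langle\theta,x(P)\rangle}r,\qquad U_2=\frac{|x(P)|_2^2}{\beta r}.$$
We have $|x_j|\le\beta$, $\sum_j|Dx_j[v]|\le2\|v\|$ and $\sum_j|D^2x_j[v,v']|\le2\|v\|\|v'\|/\beta$. So the first derivatives of $U_1$ and $U_2$ are at most $2/r$ and $4/r$. Their second derivatives are at most $2/(\beta r)$ and $12/(\beta r)$. The second derivative of $\psi_\theta$ is thus at most $a(36/r^2+14/(\beta r))\le L$.

Flipping $\theta_j$ changes $U_1$ by $2|x_j|/r$. Therefore
$$\sum_j(\psi_\theta-\psi_{\theta^{(j)}})^2\le\frac{4a^2\beta}rU_2e^{-2U_2}\le\frac{a^2\beta}r=\frac{50a^3}{L\eta}=:\kappa.$$
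At $P^\theta$ we have $U_1\ge(2d/n)\tanh'(1/4)\ge0.8$ and $U_2\le2r/(n\beta)\le1/4$. Hence $Z^*\le\frac12-\frac a2$. If $3N\kappa\le c_0n$, then (12) and Lemma 5 give $E[\psi_\theta(\widehat P)]\ge\frac12-\frac a4$, and the error is at least $a/4>\epsilon$. Thus $N^*\ge c_0L\eta n/(150a^3)$. ∎

### 4.4 Lower Bounds from Hidden Minima

Let $\varrho^2=1300\epsilon/L$. Given disjoint groups of data points, let $\Pi P$ be the vector of their masses under $P$. Call $Q^1,\ldots,Q^J\in\mathcal U$ a *packing* if $|\Pi Q^j-\Pi Q^l|_2\ge2\varrho$ for $j\ne l$. Define
$$\omega_j(P)=\big(1-|\Pi P-\Pi Q^j|_2^2/\varrho^2\big)_+^3.$$
At most one $\omega_j$ is nonzero at any $P$. Since $|\Pi v|_2\le2\|v\|$, the first and second derivatives of $\omega_j$ are at most $12/\varrho$ and $120/\varrho^2$.

**Lemma 6** If $\epsilon\le1/16$ and there is a packing with $J\ge4$, then $N^*\ge J/(192\epsilon^2)$.

*Proof.* The measures $\psi_j=\frac12-4\epsilon\omega_j$ satisfy Assumption 2. Under $\psi_j$, an $\epsilon$-optimal procedure must have $\omega_j(\widehat P)>0$ with probability at least $3/4$.

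Let $\mathbb P_0$ be the law of the record under $\psi\equiv1/2$. Let $t_j$ be the expected number of runs with $\omega_j>0$ under this law. Then $\sum_jt_j\le N$ and $KL(\mathbb P_0\|\mathbb P_j)\le96\epsilon^2t_j$. Averaging Pinsker's inequality over $j$ gives $3/4\le1/J+\sqrt{48\epsilon^2N/J}$. ∎

*Lower bound in Theorem 2(b).* Here $\ell=\lim_{t\to\infty}\varphi(t)/t$ is finite, and $\varphi(t)\le\ell(t-1)$ for $t\ge1$. For any $Q$, the divergence of $(1-\delta)\widehat F+\delta Q$ is at most $\varphi(1-\delta)+\ell\delta$. Fix $\delta\in(0,1)$ making this at most $\eta$.

Let $k=\lfloor\delta^2/(4\varrho^2)\rfloor$, which is of order $L/\epsilon$ for small $\epsilon$. Take $k$ disjoint blocks of $q=\lfloor n/k\rfloor$ points, and let $Q$ be uniform on one point from each block. At most $2^kq^{k/2}$ such choices differ from a given one in fewer than $k/2$ blocks. Greedy selection therefore gives at least $(q/4)^{k/2}$ choices that pairwise differ in at least $k/2$ blocks.

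The corresponding mixtures have squared Euclidean distances at least $\delta^2/k\ge4\varrho^2$. They form a packing for singleton groups. For large $n$ its size is at least $n^{k/3}$, and Lemma 6 applies. ∎

*Second term of the lower bound in Theorem 3.* Let $k=\lfloor r^2/(128\varrho^2)\rfloor$, which is of order $L\eta/\epsilon$. The hypotheses ensure that $12\le k\le n/4$. Form $2k$ disjoint groups, each consisting of $\lfloor n/(4k)\rfloor\ge n/(8k)$ of the pairs from Section 4.3.

For $\sigma\in\{\pm1\}^k$, give weight $(1+r\sigma_l/2)/n$ to each point of group $2l-1$ and $(1-r\sigma_l/2)/n$ to each point of group $2l$. Give weight $1/n$ to the remaining points. Greedy selection and Hoeffding's inequality provide $J\ge e^{k/8}$ sign vectors at pairwise Hamming distance at least $k/4$. Their vectors of group masses have squared distances at least $r^2/(32k)\ge4\varrho^2$.

Lemma 6 now gives the second term. Since a maximum is at least half a sum, this completes the proof of Theorem 3. ∎

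*Lower bound in Theorem 4.* Use the packing just constructed, with $\beta=\infty$ and $a=7\epsilon$. Put
$$\psi_{j,\theta}(P)=\frac12-a\,\omega_j(P)\tanh\big(\langle\theta,x(P)\rangle/r\big).$$
Since $\varrho\le r$, the second derivative is at most $172a/\varrho^2\le L$. The distribution $Q^j+(P^\theta-\widehat F)/2$ lies in $\mathcal U$ and has the same group masses as $Q^j$. Evaluating there gives $Z^*\le\frac12-a\tanh(d/n)\le\frac12-0.41a$.

Draw $j$ uniformly and independently of $\theta$. The design does not depend on $j$, so on average at most $N/J$ runs have $\omega_j>0$. Hence
$$I(\theta;\widehat P)\le I(\theta;\mathcal T\mid j)\le E\,KL(\mathbb P_{j,\theta}\|\mathbb P_0)\le6a^2N/J.$$
If this is at most $c_0n$, Lemma 5 leaves an average error of at least $0.16a>\epsilon$. Thus $N\ge c_0nJ/(6a^2)$. ∎

### 4.5 Finite-Horizon Measures

*Proof of Theorem 5.* Let $\bar h$ be the symmetrization of $h$. For a nonempty $\mathcal I\subseteq\{1,\ldots,T\}$, let $G_{\mathcal I}$ be the empirical distribution of $(z_l)_{l\in\mathcal I}$. The polarization identity reads
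$$\bar h(z_1,\ldots,z_T)=\frac1{T!}\sum_{\mathcal I\ne\emptyset}(-1)^{T-|\mathcal I|}|\mathcal I|^T\psi(G_{\mathcal I}).$$
One run at a uniformly chosen $G_{\mathcal I}$ therefore gives an unbiased estimate of $\bar h(z)$, bounded in absolute value by $\Gamma=(2e)^T$. Rescaling gives a $[0,1]$-valued observation with mean $H'(z)=(1+\bar h(z)/\Gamma)/2$.

Run Algorithm 1 on these observations, with $s=M=T$ and $\gamma=\epsilon/(24\Gamma)$. The kernel $H'$ is symmetric and its differences satisfy $|\Delta|\le M$. Its bagged measure equals $(1+\psi/\Gamma)/2$ exactly and is $M$-Lipschitz. These are the only properties of the objective used in the analysis of Algorithm 1, so the error for $\psi$ is at most $24\Gamma\gamma=\epsilon$. By (7), $B\le1+C_T\eta n/\epsilon^2$ and $B_0\le C_T\epsilon^{-8}\log^2(1/\epsilon)$.

For the lower bound, take $\beta=\infty$ and $\psi_\theta=\frac12-2\epsilon\langle\theta,x(P)\rangle/r$. This measure has horizon one, and (12) holds with $\kappa=16\epsilon^2/\eta$. If $3N\kappa\le c_0n$, then Lemma 5 and comparison with $P^\theta$ leave an error of at least $2\epsilon(2d/n-1/4)>\epsilon$. ∎

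## 5 CONCLUSION

We have determined the minimax simulation effort for finding a globally worst-case input model, for bounded smooth simulators, small errors and large data sets. Over superlinear divergence balls it has the same order as in the convex case. Over all other divergence balls it is a power of $n$ whose exponent grows like $L/\epsilon$. The optimal procedure keeps the one-run-per-resample design of Lam and Qian (2019) and changes the distribution from which the resample is drawn.

The results are theoretical, and the constants are not optimized. The net search in Stage 1 is independent of $n$ but computationally expensive, and Theorem 1 allows any other solver in its place. Numerical study of such combinations, multiple input models and unbounded outputs are left for future work.
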